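# Local Cuts of Bounded Order Nearly Close the Integrality Gap for Planar Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local cut of order $k$ is obtained by shrinking a network to at most $k$ vertices and lifting a valid inequality of the small instance. We prove that for every $\varepsilon>0$ there is a (very large) constant $k$ such that these cuts, taken over all ways of shrinking, have integrality gap at most $1+\varepsilon$ for the Steiner problem in every planar network. The same holds for networks in a normed plane that contain a geometric optimum. For every $k$, however, there is an instance with three terminals in $\mathbb R^3$, with the maximum norm, on which a gap arbitrarily close to $72/71$ or larger remains, even after adding the directed cut and flow-balance constraints.

**Keywords**

Steiner problem; Lower Bounds; Local Cuts; Planar Graphs

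## 1 Introduction

Exact algorithms for hard combinatorial problems depend on the lower bounds they get from linear programs. The classical way to raise such a bound is to find a family of valid inequalities and a separation routine for it. The local cuts of Applegate, Bixby, Chvátal, and Cook [4] need no prescribed family. The instance and the fractional solution are shrunk to a few vertices, the small instance is treated exactly, and a violated inequality is lifted back.

The Steiner problem asks for a cheapest tree connecting given terminals in a network. Althaus, Polzin, and Vahdati Daneshmand [1] developed local cuts for it, building on the shrinking operation of Chopra and Rao [8]. They used them for the last step in solving an instance with 15112 terminals, and observed that the method works best when the defects of the fractional solution are local. This raises the question of how much of the integrality gap can be seen in shrunken instances of bounded size.

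Like Goemans [14], we measure a class of inequalities by its worst case. The directed cut relaxation has gap at most $1.898$ [6, 20] and is not exact on planar networks [22]. The hypergraphic relaxation has gap at most $\ln 4$ [15]. The planar problem has an approximation scheme [5], but that scheme provides no inequalities in the edge variables. We know of no earlier worst-case analysis of local cuts for the Steiner problem.

Write $\mathcal P(G,R)$ for the dominant of the Steiner tree polytope, $\operatorname{smt}$ for the optimum, and $\mathcal L_k(G,R)$ for the set of nonnegative vectors that satisfy all local cuts of order $k$.

**Theorem 1** *For every $\varepsilon>0$ there is a $k$ such that, for every connected planar graph $G$ and every terminal set $R$,*
$$(1+\varepsilon)\,\mathcal L_k(G,R)\subseteq\mathcal P(G,R)\subseteq\mathcal L_k(G,R).$$
*In other words, $\operatorname{smt}(G,R,c)\le(1+\varepsilon)\,c\cdot x$ for all $c\ge0$ and all $x\in\mathcal L_k(G,R)$.*

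Call a network *geometric* if its vertices are points of a normed space, its weights are distances, and no polygonal tree connecting $R$ inside the convex hull of the vertices is shorter than $\operatorname{smt}$. The networks of full Steiner trees used for Euclidean and rectilinear instances are of this kind.

**Corollary 1** *With $k$ as in Theorem 1, the local cuts of order $k$ have gap at most $1+\varepsilon$ on every geometric network in a normed plane, even if its edges cross.*

**Theorem 2** *For all $k$ and $\varepsilon>0$ there is a geometric network in $(\mathbb R^3,\|\cdot\|_\infty)$ with three terminals and $\operatorname{smt}=2$, on which the directed cut relaxation with flow-balance constraints and all local cuts of order $k$ has value at most $71/36+\varepsilon$.*

As Theorem 2 shows, the non-terminals are a real obstacle. A fractional solution can spread over arbitrarily many of them, and shrinking them can lose a constant factor. After the definitions in Section 2, we proceed as follows.

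- In Section 3, we prove Theorem 1 up to an error proportional to the total weight of the network. We contract a cheap edge set, as planar approximation schemes do [5], and sample a bounded number of edges. The inequalities obtained are sparse in the sense of [10].

- In Section 4, we shrink a planar network with few terminals to bounded size. This is related to contraction-based flow sparsifiers [3, 7], where only terminal distances have to be preserved. The Okamura–Seymour theorem was used for that purpose in [3], and random rounding in $\ell_1$ in [7]. To preserve Steiner trees, we use the convexity of the Dreyfus–Wagner inequalities [11].

- In Section 5, we move an arbitrary fractional solution into a network of small total weight, which proves Theorem 1. Strips and portals come from Klein [17] and from Borradaile, Klein, and Mathieu [5]. Their constructions reroute integral solutions, whereas we need a map of the vertices. We therefore refine the strips into faces without narrow necks, in analogy with Jones's decomposition of plane domains [16].

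- In Section 6, we prove Theorem 2. Chen and Tan [7] found a related three-dimensional obstruction for flow sparsifiers with six terminals.

## 2 Definitions

A *network* $G=(V,E,c)$ is a connected undirected graph with weights $c\ge0$. Loops and parallel edges are allowed, and $d$ denotes the shortest-path distance. For $\emptyset\ne R\subseteq V$, $\operatorname{smt}(G,R,c)$ is the least weight of a tree containing $R$. We omit arguments that are clear, and we treat a finite metric space as a complete graph. The polyhedron $\mathcal P(G,R)$ is the convex hull of the incidence vectors of these trees, plus $\mathbb R_+^E$. We write $x(B)=\sum_{e\in B}x_e$.

If $c>0$, we regard each edge as a segment of length $c_e$. Any finite set of points can then be made vertices by subdivision, and the pieces of an edge inherit its $x$-value.

Let $G$ be plane, let $S$ be a connected subgraph with at least one edge, and let $f$ be a face of $S$. Cutting along $S$ turns $f$ into a plane network $G_f$. Its outer cycle $C_f$ is the boundary walk of $f$, with repeated vertices and edges replaced by distinct copies. Its *inner edges* are the edges of $G$ inside $f$.

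### 2.1 Local Cuts

Let $\phi$ map $V$ into a metric space $(U,m)$ with at most $k$ points. The corresponding *local cut of order $k$* is the valid inequality
$$\sum_{uv\in E}m(\phi(u),\phi(v))\,x_{uv}\ \ge\ \operatorname{smt}(U,\phi(R),m).\tag{1}$$
The set $\mathcal L_k(G,R)$ consists of all $x\ge0$ that satisfy every such inequality.

This agrees with the construction in [1]: $x\in\mathcal L_k$ if and only if, for every partition of $V$ into at most $k$ classes, the shrunken vector lies in the polyhedron of the shrunken instance. Indeed, edges of value zero can be added to make the shrunken graph complete, and replacing nonnegative coefficients by their shortest-path distances does not change the optimum. The classes need not be connected.

**Lemma 1** *Let $x\in\mathcal L_k(G,R)$.*

1. *Let $\psi$ map $V$ to the vertices of a connected graph $H$. Obtain $x'$ by sending, for each edge $uv$, the amount $x_{uv}$ along a walk from $\psi(u)$ to $\psi(v)$. Then $x'\in\mathcal L_k(H,\psi(R))$.*
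2. *If $c'\ge0$ has fewer than $k$ nonzero entries, then $c'\cdot x\ge\operatorname{smt}(G,R,c')$.*

**Proof** For the first claim, apply (1) to $\phi\circ\psi$ and use the triangle inequality along the walks. For the second, identify vertices at $c'$-distance zero. At most $k$ points remain, and we apply (1) to their shortest-path metric. ∎

In particular, subdivision and contraction preserve membership in $\mathcal L_k$.

### 2.2 The Directed Cut Relaxation

Fix a root $z_1\in R$ and replace each edge by two opposite arcs. The relaxation $LP_{C+FB}$ minimizes the weight of an arc vector $y\ge0$ subject to
$$y(\delta^-(W))\ge1\quad(z_1\notin W,\ W\cap R\ne\emptyset),\qquad y(\delta^-(v))\le y(\delta^+(v))\quad(v\notin R).$$
Here $\delta^-$ and $\delta^+$ denote entering and leaving arcs. Local cuts are imposed on $x_{uv}=y_{[u,v]}+y_{[v,u]}$. We need this relaxation only in Section 6.

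### 2.3 Tools

We use the following known facts.

**(T1)** [12] For every $\alpha>0$ there is a $t$ with the following property. In a planar graph with nonnegative vertex weights of total $W$, one can delete vertices of weight at most $\alpha W$ so that the rest has treedepth at most $t$. That is, there is a rooted forest with at most $t$ levels on the remaining vertices such that every remaining edge joins an ancestor to a descendant. In particular, no path with $2^t$ vertices remains.

**(T2)** [13, 18] There is an absolute constant $\kappa$ such that, for every planar network, $x\ge0$ and $\sigma>0$, the vertices can be partitioned into connected clusters of $d$-diameter at most $\sigma$, with total $x$-value at most $\kappa\,c\cdot x/\sigma$ between clusters.

**(T3)** [19] Demands between vertices on the outer face of a capacitated plane graph can be routed fractionally if no cut separates more demand than its capacity.

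**(T4)** (McShane) A Lipschitz map from a subset of a metric space to an interval, or to $[0,1]^D$ with the maximum norm, extends to the whole space with the same constant.

**(T5)** [21, Chapter 26] Suppose a finite family of $[0,1]$-valued functions has at most $N$ different restrictions to any $m$ points. For $m$ independent samples from one distribution, the largest deviation of a sample mean from its expectation has expected value at most $2\sqrt{2\ln(2N)/m}$.

By *random rounding with precision $\sigma$* in $\ell_1^N$ we mean rounding down to a uniformly shifted grid of mesh $\sigma/N$. It moves each point by at most $\sigma$ and preserves each distance in expectation.

The next lemma lets us switch cheaply between two maps that differ by $O(\rho)$ at distance $\rho$ from some set.

**Lemma 2** *Consider a graph with $c,x\ge0$ and functions $h_1,\dots,h_m:V\to[0,\infty]$ such that $h_i(v)\le h_i(u)+c_{uv}$ for all $i$ and both orientations of every edge. Let $B_\rho$ be the set of edges $uv$ with $h_i(u)\le\rho<h_i(v)$ for some $i$. For all $\varepsilon,\rho_0>0$ there is a $\rho\in[\rho_0,\rho_0e^{m/\varepsilon}]$ with $\rho\,x(B_\rho)\le\varepsilon\,c\cdot x$.*

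**Proof** Draw $\rho$ from this interval with density $\varepsilon/(m\rho)$. An edge $e$ and an index $i$ contribute at most $\varepsilon c_ex_e/m$ to the expectation of $\rho\,x(B_\rho)$. ∎

## 3 Contract and Sample: Light Networks

An *$M$-extension* is a network $H$ consisting of a connected plane graph $S$ and one *gadget* for each face $f$ of $S$. The gadget is an arbitrary graph with at most $M$ edges. It meets the rest of $H$ only in vertices on the boundary of $f$.

### 3.1 Contracting

A connected graph with at least one edge is *nonseparable* if any two distinct edges lie on a common cycle. The maximal nonseparable subgraphs are the *blocks*. A *$q$-ranking* gives each edge a rank in $\{1,\dots,q\}$ so that every nonseparable subgraph has a unique edge of minimum rank. This is a form of deletion-depth [9].

**Lemma 3** *For all $M$ and $\alpha>0$ there is a $q$ such that every $M$-extension $H$ has an edge set $F$ with $c(F)\le\alpha\,c(E)$ for which $H/F$ has a $q$-ranking.*

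**Proof** Weight each face of $S$ by the weight of its boundary edges and its gadget. The total is at most $2c(E)$. Apply (T1) with $\alpha/2$ to the dual $S^*$, and let $X$ be the deleted set of faces. Let $F$ consist of their boundary edges and gadgets.

A depth-first forest of $S^*-X$ has depths in $\{0,\dots,p-1\}$, where $p$ depends only on $\alpha$. A face $f\notin X$ *owns* its gadget edges. Unless it is a root, it also owns one edge $e_f$ that separates it from its parent. If $f$ has depth $i$, the edges it owns get *level* $i$ and distinct ranks between $i(M+1)+1$ and $(i+1)(M+1)$. All other edges of $H/F$ get level $p$ and rank $q=p(M+1)+1$.

Let $E_f$ be the set of edges of $H/F$ on the boundaries or in the gadgets of $f$ and its descendants. A depth-first forest has no cross edges, so these sets are disjoint for faces of equal depth. We claim that every cycle $C$ of $H/F$ whose edges have level at least $i$ lies in one $E_f$ with $f$ of depth $i$.

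We add edge sets modulo 2 and call a set *even* if all its degrees are even. Extend $C$ by edges of $F$ to an even set $\tilde C$ of $H$. For each face $f$, extend the part of $\tilde C$ in its gadget by boundary edges of $f$ to an even set $A_f$, taking $A_f=\emptyset$ if that part is empty. Then $\tilde C+\sum_fA_f$ is an even subset of $S$. It therefore equals $\sum_fa_f\,\partial f$, where $a_f\in\{0,1\}$ and $\partial f$ is the set of edges with exactly one side in $f$. Discarding $F$ gives
$$C=\sum_{f\notin X}(A_f+a_f\,\partial f).$$
Outside $F$, the sets $\partial f$ of one tree of the forest sum to zero. So we may assume that $a_f=0$ for all roots.

If $f$ has depth less than $i$, then $A_f=\emptyset$. By induction on the depth also $a_f=0$, because $e_f\notin C$ and $e_f$ can occur only in the terms of $f$ and its parent. Thus $C$ is a sum of even sets of $H/F$ that lie in the disjoint sets $E_f$ of depth $i$. Since $C$ is a cycle, exactly one of these even sets is nonempty. This proves the claim.

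Suppose a nonseparable subgraph has two edges of minimum rank, say of level $i$. Apply the claim to a cycle of the subgraph through both. Then $i<p$ and both edges are owned by the same face, so their ranks differ, a contradiction. ∎

### 3.2 Sampling

For an induction on $q$ we need boundary conditions. Let $G$ have a possibly empty terminal set $R$ and a nonempty *boundary* $Z\subseteq V$. A *state* is a possibly empty family $\Pi$ of disjoint nonempty subsets of $Z$. Given $Y\subseteq E$, call a component of $(V,Y)$ *live* if it meets $\bigcup\Pi$. The set $Y$ *realizes* $\Pi$ if each member of $\Pi$ lies in one component and each terminal lies in a live component.

Let $\operatorname{val}(\Pi,c)$ be the least weight of a realization, and put
$$\Delta(c,c')=\max_{\Pi\text{ realizable}}\big(\operatorname{val}(\Pi,c)-\operatorname{val}(\Pi,c')\big)^+.$$
Note that $\Delta$ satisfies the triangle inequality.

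For a block $B$, let $\pi_B(v)$ be the vertex at which the paths from $v$ to $B$ first meet $B$. We give $B$ the boundary $Z_B=\pi_B(Z)$ and the terminals $R_B=\pi_B(R)\setminus Z_B$. If $Y$ realizes $\Pi$, let $\Pi_B$ consist of the nonempty intersections of the live components with $Z_B$. We call $(\Pi_B)_B$ a *profile* of $\Pi$.

**Lemma 4** *Let $c\ge0$ and $|Z|\le b$.*

1. *$\operatorname{val}(\Pi,c)$ is the minimum of $\sum_B\operatorname{val}_B(\Pi_B,c)$ over the profiles of $\Pi$.*
2. *For any $m$ given blocks, the vector of their values $\operatorname{val}_B(\Pi_B,c)$ takes at most $((mb)^2+1)^{b^3}$ values as the state and the profile vary.*

**Proof** 1. A path between two vertices of a block stays in that block. A path from a terminal $r$ to $z\in Z$ passes through $\pi_B(r)$ and $\pi_B(z)$ whenever these differ. Hence, if $Y$ realizes $\Pi$, its part in $B$ realizes $\Pi_B$.

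Conversely, let $Y'$ be a union of arbitrary realizations $Y_B$ of these states $\Pi_B$. We show that $Y'$ realizes $\Pi$. Let $Z^*$ be the set of vertices that, for some $z,z'\in Z$, lie on every $z$–$z'$ path. The block tree shows that $Z\subseteq Z^*$, that $\pi_B(Z^*)=Z_B$, and that $Z_B\subseteq Z^*$ if $|Z_B|\ge2$.

A path in a live component of $Y$ between two vertices of $Z^*$ enters and leaves each block $B$ on its way in $Z_B$. Its ends therefore remain connected in $Y'$. So each member of $\Pi$ is connected in $Y'$, and every vertex of $Z^*$ that was live remains live.

Now follow a path in $Y$ from a terminal to $\bigcup\Pi$. It enters each block $B$ on its way in $R_B\cup Z_B$ and leaves it in $Z_B$. As long as $|Z_B|=1$, the set $Y_B$ connects the entry to the exit. In the first block with $|Z_B|\ge2$, if there is one, $Y_B$ connects the entry to a live vertex of $Z^*$. Thus the terminal remains live.

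2. If $|Z_B|=1$, the value does not depend on the profile. It is zero if $R_B=\emptyset$, and otherwise $\Pi_B=\{Z_B\}$. The states of the other given blocks are determined by the intersections of at most $b$ live components with at most $mb$ given vertices of $Z^*$. For each of the at most $b^2$ pairs $z,z'$, the vertices lying on every $z$–$z'$ path are linearly ordered, and a connected subgraph contains an interval of them. Counting these intervals gives the bound. ∎

**Lemma 5** *For all $q,b$ and $\alpha>0$ there is a $k$ such that the following holds. If a network has a $q$-ranking and $|Z|\le b$, there is a random vector $c'\ge0$ with fewer than $k$ nonzero entries such that $\mathbb E\,c'=c$ and $\mathbb E\,\Delta(c,c')\le\alpha\,c(E)$.*

**Proof** We use induction on $q$, for all $b$ and $\alpha$ at once. For $q=0$ there are no edges.

First let $G$ be nonseparable, and let $e=uv$ be its edge of minimum rank. Put $c'_e=c_e$. If there are other edges, then $G-e$ is connected and has a $(q-1)$-ranking. We obtain the other entries of $c'$ by induction, with boundary $Z'=Z\cup\{u,v\}$.

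Let $Y$ be a $c'$-optimal realization of $\Pi$. Consider the components of $Y-e$ that lie in live components of $Y$. Each meets $Z'$, and their intersections with $Z'$ form a state $\Pi'$ realized by $Y-e$. Any realization of $\Pi'$ in $G-e$, together with $Y\cap\{e\}$, realizes $\Pi$. Hence $\Delta_G(c,c')\le\Delta_{G-e}(c,c')$, which settles this case.

For general $G$, we may assume $W=c(E)>0$. Draw $m$ blocks independently, choosing $B$ with probability $c(B)/W$. If $B$ is drawn $j\ge1$ times, multiply its weights by $jW/(m\,c(B))$. Give the other blocks weight zero. The resulting vector $c''$ satisfies $\mathbb E\,c''=c$ and $c''(E)=W$.

Each profile defines a function $B\mapsto\operatorname{val}_B(\Pi_B,c)/c(B)\in[0,1]$ on the blocks of positive weight. Its expectation is $W^{-1}\sum_B\operatorname{val}_B(\Pi_B,c)$, and its sample mean is $W^{-1}\sum_B\operatorname{val}_B(\Pi_B,c'')$. By Lemma 4 and (T5), some $m$ depending only on $b$ and $\alpha$ gives $\mathbb E\,\Delta(c,c'')\le\alpha W/2$.

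Finally, apply the nonseparable case with $\alpha/2$ to each drawn block, weighted by $c''$. This gives a vector $c'$ with boundedly many nonzero entries and $\mathbb E\,c'=c$. By Lemma 4, $\Delta(c'',c')\le\sum_B\Delta_B(c'',c')$, and this sum has expectation at most $\alpha W/2$. ∎

**Lemma 6** *For all $M$ and $\alpha>0$ there is a $k$ such that every $M$-extension $H$ and every $x\in\mathcal L_k(H,R)$ satisfy $c\cdot x\ge\operatorname{smt}(H)-\alpha\,c(E)$.*

**Proof** Apply Lemma 3, and then Lemma 5 to $H/F$, both with $\alpha/2$. Let $Z$ consist of one terminal, so that $\operatorname{val}(\{Z\},\cdot)=\operatorname{smt}$. Put $c'=0$ on $F$. By Lemma 1,
$$c\cdot x\ge\mathbb E\,c'\cdot x\ge\mathbb E\operatorname{smt}(H/F,c')\ge\operatorname{smt}(H/F,c)-\tfrac\alpha2c(E)\ge\operatorname{smt}(H)-\alpha\,c(E).\qquad∎$$

## 4 Embed and Round: Few Terminals

In this section, we encode the Steiner trees of a few terminals in a Lipschitz map and approximate this map by one with boundedly many values. We write $\|\cdot\|$ for the maximum norm.

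Call $(G,x,s)$ *admissible* if $G$ is a planar network with positive weights in which any two points have distance at most 3, $x\ge0$, and $s:V\to[0,1]^D$ is 1-Lipschitz. For $g:V\to[0,1]^D$ put
$$\operatorname{cost}(g)=\sum_{uv\in E}x_{uv}\,\|g(u)-g(v)\|.$$
We extend $s$ linearly along the edges. Subdivision changes neither $c\cdot x$ nor $\operatorname{conv}s(V)$, and restricting $g$ to the original vertices does not increase its cost. So we may assume that all edges are as short as we like.

### 4.1 Accuracy near a Bounded Set

The first lemma is the standard dual form of (T3).

**Lemma 7** *Let $Y$ be a set of vertices on the outer face of a plane network. There is a 1-Lipschitz map $\chi:V\to\ell_1^N$ with $N=2^{|Y|}$ that preserves the distances within $Y$.*

**Proof** We look for numbers $\lambda_W\ge0$, $W\subseteq V$, with two properties. The sets separating the ends of an edge $e$ have total at most $c_e$, and the sets separating $y,y'\in Y$ have total at least $d(y,y')$. If there are no such numbers, Farkas' lemma gives capacities $u$ and demands $b$ on pairs from $Y$ that satisfy the cut condition and $c\cdot u<\sum b_{yy'}d(y,y')$. This contradicts (T3). For $I\subseteq Y$, let $\chi_I(v)$ be the sum of $\lambda_W$ over all $W$ with $v\in W$ and $W\cap Y=I$. This map has the required properties. ∎

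**Lemma 8** *For all $m$ and $\varepsilon,\eta>0$ there is an $M$ such that the following holds. If $(G,x,s)$ is admissible and $Z$ is a nonempty set of at most $m$ vertices, there is a map $g:V\to[0,1]^D$ with at most $M$ values such that*
$$\operatorname{cost}(g)\le(1+\varepsilon)\,c\cdot x,\qquad\|g(v)-s(v)\|\le2d(v,Z)+\eta\quad(v\in V).$$

**Proof** It suffices to obtain the factor $1+11\varepsilon$. Put $\rho_0=\eta e^{-m/\varepsilon}/3$ and make all edges shorter than $\rho_0$. Take a shortest-path tree with a root $r\notin Z$. Let $P_1,\dots,P_m$ be its paths to $Z$, with repetitions if necessary, and let $T$ be their union. We define one map for use away from $T$ and one for use near each $P_i$.

Cutting along $T$ gives a plane network whose outer cycle has length at most $6m$ and whose diameter is at most $6+3m$. Choose a set $Y$ of at most $\lceil6m/\rho_0\rceil$ points on this cycle, with gaps at most $\rho_0$, and take $\chi$ from Lemma 7. Cutting does not decrease distances. So (T4) gives a 1-Lipschitz map $\Phi:\ell_1^N\to[0,1]^D$ with $\Phi(\chi(y))=s(y)$ for $y\in Y$. For $v\notin T$, round $\chi(v)$ randomly with precision $\rho_0$ and apply $\Phi$. Comparing with the nearest point of $Y$, we see that the result $g_0(v)$ satisfies
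$$\|g_0(v)-s(v)\|\le2d(v,T)+3\rho_0.$$

For $i\ge1$, round $d(r,v)$ randomly with precision $\rho_0$ and truncate it to $[0,c(P_i)]$. Let $g_i(v)$ be the value of $s$ at that distance from $r$ on $P_i$. Since $P_i$ is a shortest path,
$$\|g_i(v)-s(v)\|\le2d(v,P_i)+\rho_0.$$
Each of $g_0,\dots,g_m$ has boundedly many values, and satisfies $\mathbb E\|g_i(u)-g_i(v)\|\le c_{uv}$ on the edges where it is defined.

Apply Lemma 2 to the functions $h_i=d(\cdot,P_i)$. Put $g(v)=g_i(v)$ for the first $i\ge1$ with $h_i(v)\le\rho$, and $g(v)=g_0(v)$ if there is none. The error bound holds because $3\rho\le\eta$.

An edge whose ends use different maps lies in $B_\rho$. The errors at its ends are at most $3\rho$ and $7\rho$, so their $g$-values differ by at most $11\rho$. Thus $\mathbb E\operatorname{cost}(g)\le(1+11\varepsilon)\,c\cdot x$, and some outcome is as required. ∎

### 4.2 The Remaining Vertices

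Far from $Z$, the map of Lemma 8 may leave $\operatorname{conv}s(V)$. We will choose $Z$ so that the far parts can be mapped to line segments instead.

**Lemma 9** *For all $\theta$ and $\alpha>0$ there is an $m$ such that the following holds. Let $\Gamma$ be a planar graph with nonnegative vertex weights of total $W$, and let $A_0$ be a nonempty set of at most $\theta$ vertices. There are disjoint vertex sets $A\supseteq A_0$ and $X$ such that $|A|\le m$, $X$ has weight at most $3\alpha W$, and each component of $\Gamma-A-X$ has at most two neighbors in $A$.*

**Proof** The case $W=0$ is trivial, so let $W=1$. Take a deleted set $X_0$ and a forest with at most $t$ levels from (T1). Obtain $A_{j+1}$ from $A_j$ by adding all vertices whose subtree has weight at least $\alpha/(2|A_j|)$. Then $|A_{j+1}|\le(1+2t/\alpha)|A_j|$. For some $j\le1/\alpha$, the set $A_{j+1}\setminus A_j$ has weight at most $\alpha$. Put $A=A_j$.

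Each component of $\Gamma-X_0-A_{j+1}$ lies in the subtree of its topmost vertex, so it has weight less than $\alpha/(2|A|)$. Suppose $p$ of these components have three or more neighbors in $A$. Contracting them gives a bipartite planar minor, so $3p\le2(p+|A|)$. Hence $p\le2|A|$, and their total weight is at most $\alpha$. Let $X$ consist of these components and $(X_0\cup A_{j+1})\setminus A$. ∎

**Lemma 10** *For all $\theta$ and $\varepsilon,\eta>0$ there is an $M$ such that the following holds. If $(G,x,s)$ is admissible and $Z_0$ is a nonempty set of at most $\theta$ vertices, there is a map $g:V\to[0,1]^D$ with at most $M$ values such that*

1. $\operatorname{cost}(g)\le(1+\varepsilon)\,c\cdot x$,
2. $\|g(z)-s(z)\|\le\eta$ *for $z\in Z_0$, and*
3. *every value of $g$ is within $\eta$ of $\operatorname{conv}s(V)$.*

**Proof** It suffices to obtain the factor $1+15\varepsilon$. Put $\sigma=\eta e^{-1/\varepsilon}/5$, make all edges shorter than $\sigma$, and take clusters from (T2). Contracting them gives a planar graph $\Gamma$. Weight each cluster by the $x$-value of the edges leaving it. The total weight is at most $2\kappa\,c\cdot x/\sigma$.

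Apply Lemma 9 with $\alpha=\varepsilon\sigma/(6\kappa)$, starting from the clusters that meet $Z_0$. Then $X$ has weight at most $\varepsilon\,c\cdot x$. Let $Z$ contain one representative vertex of each cluster in $A$.

Let $G'$ be $G$ without the clusters in $X$, and let $h(v)$ be the distance in $G'$ from $v$ to the clusters in $A$. Apply Lemma 2 to $G'$ and $h$ with $\rho_0=\sigma$. Call a vertex of $G'$ *near* if $h(v)\le\rho$, and *far* otherwise. We define $g$ in three parts.

- On the clusters in $X$, let $g$ be one fixed value of $s$.

- On the near vertices, use Lemma 8 for $G$ and $Z$, with error $\sigma$ and with $x$ restricted to the edges between near vertices. A near vertex has $d(v,Z)\le2\rho$, so $\|g(v)-s(v)\|\le5\rho\le\eta$.

- For each component of $\Gamma-A-X$, choose $a,b\in Z$, possibly equal, that include the representatives of its neighbors in $A$. Let $\Phi_{ab}$ map $[0,d(a,b)]$ linearly onto the segment from $s(a)$ to $s(b)$, and extend it constantly on both sides. This map is 1-Lipschitz. For a far vertex $v$ of the component, round $d(a,v)$ randomly with precision $\sigma$ and apply $\Phi_{ab}$. Use the same shift for all components.

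The number of values is bounded, and properties 2 and 3 hold.

The edges with an end in a cluster of $X$ cost at most $\varepsilon\,c\cdot x$ in total, since $[0,1]^D$ has diameter 1. The edges between near vertices cost at most $1+\varepsilon$ times their share of $c\cdot x$. Adjacent far vertices lie in the same component, so the edges between them cost at most their share in expectation.

Finally, let an edge join a near vertex $u$ to a far vertex $v$. Then $h(v)\le2\rho$. The first cluster of $A$ on a path from $v$ in $G'$ is a neighbor of the component of $v$. Hence $v$ is within $3\rho$ of $a$ or $b$, which gives $\|g(v)-s(v)\|\le7\rho$ and $\|g(u)-g(v)\|\le13\rho$. By the choice of $\rho$, these edges cost at most $13\varepsilon\,c\cdot x$. Thus some outcome has the required cost. ∎

### 4.3 Preserving Steiner Trees

**Lemma 11** *For all $\theta$ and $\varepsilon,\gamma>0$ there is an $M$ such that the following holds. Let $G$ be a planar network with positive weights, let $x\ge0$, and let $Z_0$ be a set of at most $\theta$ vertices with $\operatorname{smt}(G,Z_0)\le1$. There is a map $g$ from $V$ to a metric space $(U,m)$ with at most $M$ points and diameter at most 1 such that*
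$$\sum_{uv\in E}x_{uv}\,m(g(u),g(v))\le(1+\varepsilon)\,c\cdot x$$
*and $\operatorname{smt}(U,g(Y))\ge\operatorname{smt}(G,Y)-\gamma$ for all nonempty $Y\subseteq Z_0$.*

**Proof** Subdivide at the points at distance exactly 1 from $Z_0$. For nonempty $Y\subseteq Z_0$ put
$$s_Y(v)=\min\{1,\operatorname{smt}(G,Y\cup\{v\})\}.$$
The map $s=(s_Y)_Y$ is 1-Lipschitz. Its values lie in the convex set
$$K=\{a:\ a_{Y\cup Y'}\le a_Y+a_{Y'}\text{ for all }Y,Y'\}.$$
Contract the edges all of whose points have distance at least 1 from $Z_0$. At their ends every coordinate of $s$ equals 1, so $s$ remains well defined and 1-Lipschitz. The result is admissible. Apply Lemma 10 with $\eta=\gamma/(4\theta)$, pull $g$ back to $G$, and let $U$ be its set of values with the maximum norm. Every $a\in U$ is within $\eta$ of $K$, so
$$a_{Y\cup Y'}\le a_Y+a_{Y'}+3\eta.\tag{2}$$

Take a Steiner minimal tree for $g(Y)$ in $U$ and root it at $g(z_0)$ for some $z_0\in Y$. For a node $a$, let $L(a)$ be the length of its subtree, and let $Y(a)\ne\emptyset$ be the set of $z\in Y$ with $g(z)$ in that subtree. We claim that
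$$a_{Y(a)}\le L(a)+(4|Y(a)|-3)\eta.$$
The set $Y(a)$ is partitioned into singletons $\{z\}$ with $g(z)=a$ and sets $Y(b)$ for the children $b$. For the former, $a_{\{z\}}\le\eta$. For the latter, $a_{Y(b)}\le b_{Y(b)}+\|a-b\|$. Joining $j$ parts by (2) adds $3(j-1)\eta$, and the claim follows by induction.

At the root, $g(z_0)_Y\ge\operatorname{smt}(G,Y)-\eta$. So the tree has length at least $\operatorname{smt}(G,Y)-4\theta\eta$. ∎

## 5 Graph Transformation: Skeleton and Gadgets

In this section, $G$ is plane, $c>0$, $|R|\ge2$, $x\ge0$, and $0<\varepsilon\le1/100$. We write $\mathrm{OPT}=\operatorname{smt}(G,R,c)$.

### 5.1 The Skeleton

A path is *straight* if each of its subpaths is at most $1+\varepsilon$ times as long as the distance between its ends. A face $f$ is *good* if the following hold, with distances $d$ measured in $G_f$.

1. The cycle $C_f$ is divided by at most four *corners* into straight paths, its *sides*.
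2. Any two points $u,v\in C_f$ are joined by an arc of $C_f$ of length at most $60\,d(u,v)$.

**Lemma 12** *There is a connected subgraph $S$ containing $R$, with $c(S)\le3\,\mathrm{OPT}/\varepsilon$, all of whose faces are good.*

**Proof** We start with a Steiner minimal tree and add paths in two phases. When a face is divided, distances inside its parts can only grow, so straight paths remain straight.

*Strips.* This phase follows [17]. Consider a face not yet declared a strip, and let $d_C$ be the distance along its outer cycle $C$. If $d_C(u,v)<(1+\varepsilon)d(u,v)$ for all distinct points of $C$, the face is good, with the two halves of $C$ as sides.

Otherwise, choose distinct $u,v$ with $d_C(u,v)\ge(1+\varepsilon)d(u,v)$ and $d_C(u,v)$ minimum. The minimum exists because $d=d_C$ for sufficiently close points. Let $A$ be a shortest arc of $C$ between them and $N$ a shortest path. By minimality and continuity, $A$ is straight and $c(A)=(1+\varepsilon)c(N)$. No inner point of $N$ lies on $A$, since adding the strict inequalities for the two subarcs would contradict this equation.

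Add $N$ to $S$ and declare the face bounded by $A\cup N$ a *strip*. The total perimeter of the faces that are not strips drops by at least $c(A)-c(N)=\varepsilon c(N)$. Initially it is $2\,\mathrm{OPT}$, so the paths $N$ have total length at most $2\,\mathrm{OPT}/\varepsilon$. Each step adds an edge of $G$ to $S$, so the phase ends.

*Rungs.* Fix a strip, now with its own metric $d$. The path $N$ is still a shortest path. Put $w(p)=d(p,A)$, and call $p\in N$ *stable* if
$$w(q)\ge w(p)-d(p,q)/4\quad\text{for all }q\in N.$$
The ends of $N$ are stable. Every stable point is a vertex, since inside an edge $w$ decreases at rate 1 in some direction. For $u\in N$, a minimizer $u^*\in N$ of $w(\cdot)+d(u,\cdot)/4$ is stable and satisfies
$$w(u^*)+d(u,u^*)/4\le w(u).\tag{3}$$

Choose a maximal set $I$ of stable points that contains both ends of $N$ and satisfies $d(p,q)\ge2(w(p)+w(q))$ for distinct $p,q\in I$. For each $p\in I$, add a shortest path $Q_p$ from $p$ to $A$, and call its other end $p'$. Summing over consecutive points of $I$ shows that these *rungs* have total length at most $c(N)/4$. Therefore
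$$c(S)\le\Big(1+\frac54\cdot\frac2\varepsilon\Big)\mathrm{OPT}\le\frac{3\,\mathrm{OPT}}\varepsilon.$$

By stability, $Q_p$ meets $N$ only in $p$. Also $d(Q_p,Q_q)\ge d(p,q)/2$, so the rungs are disjoint. Each new face is thus bounded by consecutive rungs $Q_p,Q_q$, possibly trivial, and by subpaths of $N$ and $A$. These paths are straight.

It remains to join two points $u,v$ on the boundary of this face by a short arc. Let $r=d(u,v)$. If they lie on one side, straightness suffices. Up to symmetry, there are four other cases.

- $u\in Q_p$, $v\in Q_q$. Here $d(p,q)\le2r$, so the arc through $p$ and $q$ has length at most $3r$.

- $u\in Q_p$, $v\in A$. Here $d(u,p')=w(u)\le r$ and $d(p',v)\le2r$. The arc through $p'$ has length at most $4r$.

- $u\in Q_p$, $v\in N$. Let $b=d(p,u)$. Then $w(p)-(b+r)/4\le w(v)\le r+w(p)-b$, so $b\le5r/3$. The arc through $p$ has length at most $2b+r\le5r$.

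- $u\in N$, $v\in A$. By (3), $w(u^*)\le r$ and $d(u,u^*)\le4r$. By maximality, some $t\in I$ has $d(t,u^*)\le2(w(t)+w(u^*))$. Stability of $t$ gives $w(t)\le3w(u^*)$, so $d(t,u)\le12r$. Since $t$ is not strictly between $p$ and $q$, one of these, say $p$, has $d(p,u)\le12r$. Then $w(p)\le13r$ and $d(p',v)\le26r$. The arc through $Q_p$ has length at most $12r+13r+26(1+\varepsilon)r\le60r$. ∎

### 5.2 The Gadgets

We now construct a network $H$ and a map $\psi$ from the vertices of $G$ to those of $H$. Put
$$\rho_0=\varepsilon^2e^{-1/\varepsilon}/200,\qquad\theta=\lceil1/\rho_0\rceil,\qquad\gamma=\varepsilon^2/\theta,$$
and take $M$ from Lemma 11. These numbers depend only on $\varepsilon$.

The network $H$ contains $S$, subdivided where needed, and $\psi$ is the identity on $S$. Each face $f$ is treated by the following procedure, in which the length of $C_f$ is the unit of length. Let $\mu_f$ be the sum of $c_ex_e$ over the inner edges of $G_f$.

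*TRANSFORM-FACE*$(f)$:

1. Place $\theta$ equally spaced *portals* on $C_f$, and subdivide the inner edges to length at most $\rho_0$. In $H$, give weight zero to the parts of $C_f$ within arc length $\varepsilon^2$ of a corner. The remaining steps use the original weights.

2. For each side $P$, take from (T4) a $(1+\varepsilon)$-Lipschitz map $\tau_P:G_f\to P$ that fixes $P$, where $P$ carries its arc length metric. For each vertex $v$, choose a nearest point $n(v)\in C_f$ and a side $P_v$ containing it.

3. Apply Lemma 2 to the inner edges and $h=d(\cdot,C_f)$. This gives $\rho\in[\rho_0,\varepsilon^2/200]$ with $\rho\,x(B_\rho)\le\varepsilon\mu_f$. Call $v$ *shallow* if $h(v)\le\rho$, and *deep* otherwise.

4. Let $x^f$ be $x$ restricted to the inner edges with a deep end. For each $uv\in B_\rho$ with $u$ shallow, add $x_{uv}$ to $x^f$ along a shortest path from $u$ to the portal $p(u)$ closest to $n(u)$ on $C_f$. This path has length at most $2\rho$.

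5. Apply Lemma 11 to $G_f$, $x^f$ and the portals, obtaining $g$ and $(U,m)$. The gadget of $f$ is the complete graph on $U$ with weights $m$, together with a *link* of weight zero from each portal $p$ to $g(p)$.

6. Put $\psi(v)=\tau_{P_v}(v)$ for shallow $v$, and $\psi(v)=g(v)$ for deep $v$.

The result is an $(M^2+\theta)$-extension. The perimeters of the faces sum to $2c(S)\le6\,\mathrm{OPT}/\varepsilon$, so its weights $c_H$ satisfy
$$c_H(E(H))\le3(1+2M^2)\,\mathrm{OPT}/\varepsilon.\tag{4}$$

### 5.3 Correctness

**Lemma 13** $\displaystyle\sum_{uv\in E}x_{uv}\,d_H(\psi(u),\psi(v))\le(1+7\varepsilon)\,c\cdot x$.

**Proof** The edges of $S$ do not become longer. Consider the inner edges of a face $f$, with lengths normalized as above. For shallow $u$, the point $\psi(u)$ is within arc length $2\rho$ of $n(u)$.

Let both ends of $uv$ be shallow. If $P_u=P_v$, their images have distance at most $(1+\varepsilon)c_{uv}$. Otherwise, since $d(n(u),n(v))\le3\rho$, an arc of length at most $180\rho$ joins $n(u)$ to $n(v)$, and it contains a corner. Both images are within arc length $182\rho\le\varepsilon^2$ of that corner, so their distance in $H$ is zero.

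If both ends are deep, their images have distance at most $m(g(u),g(v))$. If $u$ is shallow and $v$ is deep, we go along $C_f$ to $p(u)$ and enter the gadget there. This gives
$$d_H(\psi(u),\psi(v))\le3\rho+m\big(g(p(u)),g(u)\big)+m\big(g(u),g(v)\big).$$
Let $\mu'_f$ be the part of $\mu_f$ on edges with a deep end. Then $c\cdot x^f\le\mu'_f+2\varepsilon\mu_f$. By Step 4, the triangle inequality and Lemma 11, the $m$-terms, weighted by $x$, sum to at most $(1+\varepsilon)\,c\cdot x^f$. The face therefore contributes at most
$$(1+\varepsilon)(\mu_f-\mu'_f)+3\varepsilon\mu_f+(1+\varepsilon)(\mu'_f+2\varepsilon\mu_f)\le(1+7\varepsilon)\mu_f.\qquad∎$$

**Lemma 14** $\operatorname{smt}(H,R,c_H)\ge(1-54\varepsilon)\,\mathrm{OPT}$.

**Proof** Take a Steiner minimal tree of $H$. In each face, consider the components of its restriction to $U$. At most $\theta$ of them are incident with links of the tree. If the links of a component lead to the portal set $Y$, the component connects $g(Y)$. Replace it and its links by a Steiner minimal tree for $Y$ in $G_f$.

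By Lemma 11, these replacements add at most $\theta\gamma=\varepsilon^2$ times the perimeter of $f$. Restoring the weights near the corners adds at most $8\varepsilon^2$ times the perimeter. We obtain a subgraph of $G$ that connects $R$, at an extra cost of at most $9\varepsilon^2\cdot6\,\mathrm{OPT}/\varepsilon$. ∎

**Proof of Theorem 1** Take $k$ from Lemma 6 for $(M^2+\theta)$-extensions and $\alpha=\varepsilon^2/(1+2M^2)$. It depends only on $\varepsilon$. Let $x\in\mathcal L_k(G,R)$, and send each $x_{uv}$ along a shortest path from $\psi(u)$ to $\psi(v)$. By Lemma 1, the resulting vector $x'$ lies in $\mathcal L_k(H,R)$. Lemmas 13, 6 and 14, together with (4), give
$$(1+7\varepsilon)\,c\cdot x\ \ge\ c_H\cdot x'\ \ge\ \operatorname{smt}(H)-3\varepsilon\,\mathrm{OPT}\ \ge\ (1-57\varepsilon)\,\mathrm{OPT}.$$
This extends to $c\ge0$ by continuity, and the case $|R|=1$ is trivial. Rescaling $\varepsilon$ gives the stated bound. The first inclusion follows because $\mathcal P(G,R)$ is described by the inequalities $c\cdot x\ge\operatorname{smt}(G,R,c)$ with $c\ge0$. The second is the validity of (1). ∎

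**Proof of Corollary 1** Draw the edges as segments and make all intersections vertices, merging overlaps. The resulting planar network lies in the convex hull of $V$ and contains a drawing of every tree of $G$, so it has the same optimum. Lemma 1 carries $x$ to it at the same cost, and Theorem 1 applies. ∎

## 6 Three Dimensions: A Gap That Remains

The idea is that, on a fine grid, a partition into boundedly many classes looks almost everywhere like a single plane cut. For such a cut, diagonal edges can replace axis-parallel edges at two thirds of the cost.

Let $\tau$ be the reciprocal of an integer greater than 1, and let $n$ be a multiple of $1/\tau$. We define three probability vectors on the unordered pairs of points of $\{0,\dots,n-1\}^3$:

- $A$ is uniform on the pairs that differ by a unit vector $e_i$;
- $D$ is uniform on the pairs that differ by one of the diagonals $(1,1,1)$, $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$;
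- $J$ is uniform on the pairs that differ by $(1-\tau)n\,e_i$ for some $i$.

A *$k$-point pseudometric* is one of the form $m(\phi(u),\phi(v))$, as in (1).

**Lemma 15** *For all $k$ and $\tau$ there is an $n$ such that every $k$-point pseudometric $\ell$ on this grid satisfies*
$$\ell\cdot J\le\tfrac23n\,\ell\cdot D+\tau n\,\ell\cdot A.\tag{5}$$

**Proof** We use two facts about functions of bounded variation on $\Omega=(0,1)^3$ [2, Chapters 3 and 4]. First, a sequence with mean zero and bounded total variation has a subsequence that converges in $L^1$ to a function of bounded variation. Second, if such a function $u$ has finitely many values, its derivative is $(u^+-u^-)\otimes\nu$ times the surface measure on its jump set. Here $\nu$ is the unit normal and $u^\pm$ are the values on the two sides.

Suppose that (5) fails for some $\ell_n$ for every multiple $n$ of $1/\tau$. Then $\ell_n\neq0$, and we can normalize $n\,\ell_n\cdot A=1$. Embed the at most $k$ points isometrically in $(\mathbb R^k,\|\cdot\|_\infty)$. This defines a function $u_n$ that is constant on each of the $n^3$ cells of $\Omega$. After a translation, it has mean zero.

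The normalization bounds the total variation of $u_n$. Pass to a subsequence that converges in $L^1$ and almost everywhere, and along which each of the $k$ values converges or tends to infinity. The limit $u$ has finitely many values. The total variation of its derivative in direction $w$ is therefore
$$N(w)=\int\|u^+-u^-\|_\infty\,|\nu\cdot w|,$$
where the integral is over the jump set.

Summing over the four diagonals $w$, we have $\sum_w|\nu\cdot w|\ge2\sum_i|\nu_i|$. Indeed, by symmetry we may take $\nu\ge0$, and the diagonals sum to $(2,2,2)$. Thus $\sum_wN(w)\ge2\sum_iN(e_i)$.

The difference quotients $n(u_n(\cdot+w/n)-u_n)$ converge as distributions to the derivative of $u$ in direction $w$. There are $4(n-1)^3$ diagonal pairs, so lower semicontinuity gives $\sum_wN(w)\le4\liminf n\,\ell_n\cdot D$. By $L^1$ convergence,
$$\lim\ell_n\cdot J=\frac13\sum_i\frac1\tau\int_{p_i<\tau}\|u(p+(1-\tau)e_i)-u(p)\|_\infty\,dp\le\frac13\sum_iN(e_i).$$
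Together these give $\lim\ell_n\cdot J\le\frac23\liminf n\,\ell_n\cdot D$. This contradicts $\ell_n\cdot J>\frac23n\,\ell_n\cdot D+\tau$. ∎

**Proof of Theorem 2** Assume $k\ge2$, choose $\tau\le\varepsilon$, and take $n$ from Lemma 15.

*The network.* The terminals are $z_i=e_i$ for $i=1,2,3$. Place the grid in $[\frac14,\frac13)^3$, with first point $(\frac14,\frac14,\frac14)$ and spacing $1/(12n)$.

Consider a pair $p$ and $p'=p+\frac{1-\tau}{12}e_i$ in the support of $J$. Let $j,l$ be the other two indices, and put
$$b=1-p_1-p_2-p_3\in(0,\tfrac14],\qquad q=p+b\,(e_j+e_l-e_i).$$
Then $q\ge0$ and $q_1+q_2+q_3=1$. The tree with edges $z_jq$, $z_lq$, $qp$, $pp'$, $p'z_i$ has length
$$(1-q_j)+(1-q_l)+b+(p'_i-p_i)+(1-p'_i)=2.$$

Let $G$ be the complete graph on the terminals, the grid, and all these points $q$. Its vertices lie in the simplex $\{a\ge0:\sum_ia_i\le1\}$. Any tree in this simplex that connects the terminals contains three edge-disjoint paths to them from one point $a$. Its length is at least $\sum_i(1-a_i)\ge2$. So $G$ is geometric and $\operatorname{smt}=2$.

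*The fractional solution.* Let $x^0$ be the average of the trees above. Their edges $pp'$ contribute exactly $J$. Put
$$x=x^0-J+\tfrac23nD+\tau nA\ \ge0.$$
Its cost is
$$c\cdot x=2-\frac{1-\tau}{12}+\frac1{18}+\frac\tau{12}=\frac{71}{36}+\frac\tau6.$$
Inequality (5) is linear in $\ell$. Hence every nonnegative combination $\ell$ of $k$-point pseudometrics on $V$ satisfies
$$\ell\cdot x\ge\ell\cdot x^0\ge\operatorname{smt}(G,R,\ell).\tag{6}$$
In particular, $x\in\mathcal L_k(G,R)$. Every $\ell_1$ pseudometric is a nonnegative combination of 2-point pseudometrics, so it satisfies (6) as well.

*The orientation.* We claim that some feasible solution $y$ of $LP_{C+FB}$ has $y_{[u,v]}+y_{[v,u]}\le x_{uv}$ on all edges. Otherwise, separation gives edge weights $w\ge0$ for which the value $\omega$ of $LP_{C+FB}$ exceeds $w\cdot x$.

Express the cut constraints by unit flows from $z_1$ to $z_2$ and to $z_3$, each bounded by $y$. Duality gives potentials $\pi^2,\pi^3$ and multipliers $\lambda\ge0$, zero on $R$, such that $\sum_t(\pi^t(z_t)-\pi^t(z_1))=\omega$ and
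$$\sum_{t=2,3}\big(\pi^t(v)-\pi^t(u)\big)^++\lambda(u)-\lambda(v)\le w_{uv}\quad\text{for every arc }[u,v].$$
Write $a_t=\pi^t(v)-\pi^t(u)$. The larger of the left-hand sides for the two orientations of $uv$ is
$$\ell(u,v)=\tfrac12|a_2|+\tfrac12|a_3|+\big|\tfrac12(a_2+a_3)+\lambda(u)-\lambda(v)\big|.$$
This is an $\ell_1$ pseudometric with $\ell\le w$. The same dual solution is feasible for the weights $\ell$, so $\operatorname{smt}(G,R,\ell)\ge\omega$. By (6), $w\cdot x\ge\ell\cdot x\ge\omega$, a contradiction.

Finally, add half of the unused value of each edge to each of its arcs. This preserves the cut and flow-balance constraints and makes the edge sums equal to $x$. The resulting solution satisfies all local cuts of order $k$ and costs at most $71/36+\varepsilon$. ∎

## 7 Concluding Remarks

In a planar network, every fractional solution that is cheaper than the optimum by a fixed factor is cut off by a shrunken instance of bounded size. In three dimensions this fails already for three terminals.

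Theorem 1 concerns the strength of the whole class of local cuts. Our value of $k$ is far too large for computation, and we have not analyzed the running time of separation. The proof uses shrinks whose classes may be disconnected, so it gives no guarantee for the breadth-first heuristic of [1].

It remains open whether $k$ can be polynomial in $1/\varepsilon$, and whether Theorem 1 extends to graphs with a fixed excluded minor. The proof of Theorem 2 relies on the fact that the maximum norm on $\mathbb R^3$ does not embed isometrically in $L_1$. It does not decide the Euclidean or the rectilinear Steiner problem in three dimensions.
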